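# Near-Optimal Pricing of Pair-Specific Network Effects at Any Noise Level: Balanced Markets via Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform faces agents who have pair-specific network effects and best respond with logit noise of a fixed size. We characterize the revenue-maximizing schedule among all participation-contingent price schedules that induce a potential game. When network effects are nonnegative or, more generally, balanced in sign, we compute in randomized polynomial time a schedule whose revenue is optimal up to any fixed fraction of the agents' total stakes. The network and the noise level are arbitrary, and the schedule is generally nonlinear. Average revenue meets this guarantee from every initial profile, within a number of revisions per agent that does not grow with the market. Without balance, approximating optimal revenue is NP-hard. When each link is weak relative to the noise, an insulating tariff is nearly optimal.

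**Keywords:** two-sided markets, platform pricing, logit dynamics, potential games, minimum cuts

**JEL Classification Numbers:** C63, C73, D42, D85

## 1 Introduction

A client visits a freelancing platform to find particular freelancers, and freelancers visit it to find particular clients. Hoshino and Pancs (2026) model such markets by giving every pair of agents its own network effect and letting agents revise their participation by noisy best responses. They set the platform two tasks: to estimate the network effects and to price them.

They carry out the first task at any noise level, but the second only as the noise vanishes. At positive noise, the revenue from a single price list is a sum over $2^n$ participation profiles, weighted by probabilities that are themselves hard to compute. Yet noise is what identifies the network effects. The platform can thus estimate in one regime and price only in another.

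This paper studies pricing at positive noise. The platform can no longer take the entire first-best surplus, because an agent who is left with nothing shows up only half the time. It must leave surplus to buy attendance, and the value of one agent's attendance depends on who else attends. We therefore let each agent's price depend on others' participation in any way that induces a potential game. This class contains the access and interaction prices of Hoshino and Pancs.

We first show that the optimal schedule solves an equation with no probabilities in it (Proposition 1). Measure money in units of the noise, let $F(\mathbf x)$ be welfare at the profile $\mathbf x$, and let $D_i(\mathbf x)$ be the surplus left to agent $i$ if he participates. A schedule in our class is optimal if and only if

$$F(\mathbf x)+\sum_{i:\,x_i=0}e^{D_i(\mathbf x)}-\sum_{i:\,x_i=1}\bigl(1+D_i(\mathbf x)\bigr)\tag{1}$$

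takes the same value at every profile. That value is the optimal revenue. For any other schedule in the class, the minimum of (1) is a revenue guarantee. If surpluses are bounded, this guarantee approximately holds whether or not play has converged (Proposition 2).

Our main result, Proposition 3, computes a near-optimal schedule in every *balanced* market. Balanced markets include all those with nonnegative network effects. For each fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a schedule that falls short of optimal revenue by at most $\varepsilon$ times the agents' total stakes. If the average stake is at most a fixed multiple of the noise, the algorithm can secure a fraction $1-\varepsilon$ of optimal revenue. The network may be sparse or dense, and the effects may be strong and asymmetric. Each price is computed from two minimum cuts.

Balance cannot simply be dropped. With effects of arbitrary signs, approximating optimal revenue is NP-hard (Proposition 4). Nonlinear prices cannot be dropped either, because access and interaction prices can lose a constant fraction of revenue (Remark 1). They are nearly optimal, however, when each individual link is weak relative to the noise (Proposition 5).

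The results have two limits. The constants in Proposition 3 are very large, so it establishes polynomial growth in market size and does not supply a practical procedure. And when links are strong, we match the best access and interaction prices up to the stated error, but we do not find those prices.

### Related Literature

The closest work is Hoshino and Pancs (2026), whose Proposition 6 solves the revenue problem as the noise vanishes. Chan (2021) prices a two-sided market at the potential-maximizing equilibrium. Sandholm (2007) uses state-contingent prices to implement efficient play under noisy dynamics. Participation-contingent contracts appear in Segal (2003), and insulating tariffs are due to Weyl (2010). Candogan, Bimpikis and Ozdaglar (2012) price on a network with deterministic linear demand and use maximum cut to prove hardness.

Kitagawa and Wang (2026) optimize an intervention at the stationary distribution of logit dynamics. Their instrument is a capacity-constrained treatment, and their approximation of equilibrium welfare assumes weak interactions. Without such an assumption, the equilibrium itself is an obstacle. Even with nonnegative effects, approximating its normalizing constant is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007). The best algorithm we know for that problem takes time $\exp(\tilde O(n^{1/3}))$ (Liu and Yin, 2026). Our algorithm neither computes the equilibrium nor samples from it.

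We borrow several tools:

- Lemma 1 parallels Odoni's (1969) bounds for Markov decision problems.
- Proposition 2 uses the entropy argument for slowly mixing chains of Liu, Mohanty, Raghavendra, Rajaraman and Wu (2024).
- Proposition 3 uses piecewise constant controls (Krylov, 1999), sampled scenario trees (Kearns, Mansour and Ng, 2002; Swamy and Shmoys, 2012), and reductions to minimum cut (Picard and Ratliff, 1975; Ishikawa, 2003).
- Proposition 5 is in the spirit of Jackson and Lacker's (2023) comparison of distributed and centralized control.

To our knowledge, the equivalence between static pricing under logit play and a control problem is new, as are the pricing results that follow from it.

## 2 The Model

There are $n$ agents. Agent $i$ either participates ($x_i=1$) or stays out ($x_i=0$). Staying out pays zero. Participating yields the gross benefit

$$v_i(\mathbf x)\equiv b_i+\sum_{j\ne i}W_{ij}x_j .$$

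In the two-sided market of Hoshino and Pancs, $\mathbf W$ is symmetric and vanishes within each side. We need neither restriction. Set $W_{ii}=0$ and $A_{ij}\equiv W_{ij}+W_{ji}$, and let $\mathbf A_i$ be the $i$th row of $\mathbf A$. Welfare is

$$F(\mathbf x)\equiv\sum_i x_iv_i(\mathbf x)=\sum_i b_ix_i+\sum_{i<j}A_{ij}x_ix_j .$$

For a function $f$ on $\{0,1\}^n$, write $\Delta_if(\mathbf x)\equiv f(1,\mathbf x_{-i})-f(0,\mathbf x_{-i})$. Write $\|f\|\equiv\max|f|$ and $\operatorname{Lip}f\equiv\max_i\|\Delta_if\|$.

The noise level is $\sigma>0$. A **price schedule** charges each participating agent $i$ an amount $t_i(\mathbf x_{-i})$. It is **admissible** if it induces a potential game (Monderer and Shapley, 1996), that is, if some function $\Phi$ satisfies

$$v_i-t_i=\sigma\Delta_i\Phi\qquad\text{for all }i.$$

Every $\Phi$ arises from exactly one schedule, so we refer to $\Phi$, up to an additive constant, as the schedule.

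Each agent revises his decision at the arrival times of an independent rate-one Poisson process. At a revision, he chooses to participate with probability

$$q_i(\mathbf x)\equiv \frac{e^{\Delta_i\Phi(\mathbf x)}}{1+e^{\Delta_i\Phi(\mathbf x)}}.$$

The unique stationary distribution is $\pi_\Phi\propto e^{\Phi}$ (Blume, 1993). This is the **stochastic best-response equilibrium** of Hoshino and Pancs. Let $\mathbb E_\Phi$ denote expectation under it. If $f$ does not depend on $x_i$, then

$$\mathbb E_\Phi[x_if]=\mathbb E_\Phi[q_if]=\mathbb E_\Phi\bigl[(1-x_i)e^{\Delta_i\Phi}f\bigr].\tag{2}$$

The platform's revenue at a profile is

$$\rho_\Phi(\mathbf x)\equiv\sum_ix_it_i(\mathbf x_{-i})=F(\mathbf x)-\sigma\sum_ix_i\Delta_i\Phi(\mathbf x).$$

Equilibrium revenue is $R(\Phi)\equiv\mathbb E_\Phi[\rho_\Phi]$, and **optimal revenue** is $R^*\equiv\sup_\Phi R(\Phi)$. Let $R_T(\Phi,\mathbf x^0)$ be expected revenue averaged over the time interval $[0,T]$ when play starts at $\mathbf x^0$.

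Agent $i$'s **stake** and the **total stakes** are

$$c_i\equiv\sigma+|b_i|+\|\mathbf A_i\|_1\qquad\text{and}\qquad S\equiv\sum_ic_i .$$

The market is **balanced** if there are signs $\chi_i\in\{-1,1\}$ such that $\chi_i\chi_jA_{ij}\ge0$ for all $i$ and $j$.

### Discussion of the Model's Assumptions

Hoshino and Pancs consider prices $t_i=p_i+\sum_jP_{ij}x_j$, where $\mathbf P$ is symmetric and vanishes within each side. We call these prices **pairwise**. In their markets, pairwise prices are admissible, and $R$ is the objective of their problem (9). Hence $R^*$ is at least the value of that problem.

Some restriction on schedules is necessary. Take two agents with $v_1=v_2=0$. Charge agent 1 an amount $w$ when agent 2 is out, charge agent 2 the same amount when agent 1 is in, and charge nothing otherwise. As $w\to\infty$, the dynamics converges to an irreducible chain, so revenue diverges. Such a schedule profits by repeatedly changing an agent's terms before he can leave. Admissibility rules it out.

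Balance holds if all network effects are nonnegative. It also holds if agents form two camps, with nonnegative effects within camps and nonpositive effects across them. The competitive bottleneck of Hoshino and Pancs has this form when the penalty for joining both platforms is finite.

Dividing all monetary amounts by $\sigma$ changes nothing. We therefore set $\sigma=1$ except where it is displayed.

## 3 Optimal Prices

### 3.1 Characterization

Define the **adjusted revenue** of a schedule $\Phi$ by expression (1):

$$B\Phi(\mathbf x)\equiv F(\mathbf x)+\sum_i\Bigl[(1-x_i)e^{\Delta_i\Phi(\mathbf x)}-x_i\bigl(1+\Delta_i\Phi(\mathbf x)\bigr)\Bigr].$$

Let $\varphi(d)\equiv e^d-1-d$, which is positive unless $d=0$.

**Lemma 1.** *Every admissible schedule $\Phi$ satisfies $\min B\Phi\le R(\Phi)\le R^*\le\max B\Phi$.*

*Proof.* Let $\Psi$ be any admissible schedule. By (2), $\mathbb E_\Psi[(1-x_i)e^{\Delta_i\Phi}]=\mathbb E_\Psi[x_ie^{\Delta_i\Phi-\Delta_i\Psi}]$. Therefore,

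$$\mathbb E_\Psi[B\Phi]-R(\Psi)=\sum_i\mathbb E_\Psi\bigl[x_i\,\varphi(\Delta_i\Phi-\Delta_i\Psi)\bigr]\ge0.\tag{3}$$

Taking $\Psi=\Phi$ gives the lower bound. Taking the supremum over $\Psi$ gives the upper bound. ∎

**Proposition 1 (The Optimal Schedule).** *In every market:*

*(i) There is a unique optimal admissible schedule $\Phi^*$. It is the only admissible schedule with constant adjusted revenue, and $B\Phi^*\equiv R^*$.*

*(ii) With $g(d)\equiv1+d+e^d$, every agent $i$ and profile $\mathbf x$ satisfy*

$$\min\Delta_iF\le g\bigl(\Delta_i\Phi^*(\mathbf x)\bigr)\le\max\Delta_iF .$$

*(iii) With $K_{ij}\equiv\Delta_i\Delta_j\Phi^*$, every agent $i$ satisfies*

$$\sum_{j\ne i}\mathbb E_{\Phi^*}\bigl[(1-x_i)x_j\,\varphi(K_{ij})\bigr]\le\|\mathbf A_i\|_1 .$$

This and all other omitted proofs are in the appendix.

A monopolist who faces one logit consumer of value $b$ leaves him the surplus $g^{-1}(b)$. Part (ii) brackets each agent's surplus by the same formula, evaluated at his smallest and largest marginal contributions to welfare. Because $|\Delta_iF|\le c_i-1$, it implies

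$$e^{-c_i-1}\le e^{\Delta_i\Phi^*}\le c_i.\tag{4}$$

Part (iii) concerns $K_{ij}$, the network effect that remains after optimal prices are paid. It limits the total sensitivity of an agent's surplus to everyone else's decisions, however large the market is.

### 3.2 Revenue Before Equilibrium

Logit dynamics can take a time exponential in $n$ to approach equilibrium. A platform that starts empty may then never see its equilibrium revenue. A guarantee stated in terms of adjusted revenue avoids this chicken-and-egg problem.

**Proposition 2 (Revenue from Any Initial Profile).** *If $\Phi$ is admissible and $\operatorname{Lip}\Phi\le M$, then, for every $\mathbf x^0$ and every $T>0$,*

$$R_T(\Phi,\mathbf x^0)\ge\min B\Phi-n\,(1+e^M)\sqrt{\frac{M+1}{4T}} .$$

By (4), if individual stakes are bounded, the optimal schedule earns at least $R^*-O(n/\sqrt T)$ from any start. The reason is that actual and adjusted revenue agree on average once each agent's behavior is in line with his own incentives. This alignment occurs quickly even when the market as a whole converges slowly.

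## 4 A Control Problem: An Interlude

The equation $B\Phi\equiv R^*$ still has $2^n$ unknowns. To solve it, we give it a second interpretation.

Let $u(a)\equiv a-a\log a$, with $u(0)=0$. Because $e^d=\max_{a\ge0}\{ad+u(a)\}$,

$$B\Phi(\mathbf x)=\max_{\mathbf a\ge0}\Bigl\{F(\mathbf x)+\sum_{i:\,x_i=0}\bigl[u(a_i)+a_i\Delta_i\Phi(\mathbf x)\bigr]+\sum_{i:\,x_i=1}\bigl[-1-\Delta_i\Phi(\mathbf x)\bigr]\Bigr\}.\tag{5}$$

Imagine a manager whose participants leave at rate one, whatever she does. She recruits each absent agent at a rate $a_i$ of her choice. Her flow payoff is welfare, plus $u(a_i)$ for each absent agent, minus one for each participant. Then $B\Phi\equiv R^*$ is her average-payoff Bellman equation. The platform's optimal *potential* is the manager's relative *value function*.

The manager is fictitious, and her dynamics differs from the agents'. Her problem is easier because, for fixed recruitment rates, agents move independently. Network effects enter only through her payoff.

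A good policy for the manager is not yet a good price schedule. Prices are first differences of $\Phi$, so even an approximation of her value function to within $\varepsilon n$ need not approximate any price. To use Lemma 1, we need a computable function that satisfies the Bellman *inequality* $B\Phi\ge R^*-\varepsilon n$ at every profile.

## 5 Computing the Prices

### 5.1 Balanced Markets

**Proposition 3 (Near-Optimal Prices in Polynomial Time).** *For every $\varepsilon>0$, there are constants $f(\varepsilon)$ and $T(\varepsilon)$ and a randomized algorithm with the following properties. Its input is a balanced market and a noise level $\sigma>0$, with rational data. Its output is a number $\hat R$ and a description of an admissible schedule $\Phi$. Producing the output, and computing any price $t_i(\mathbf x_{-i})$ from it, each take time $f(\varepsilon)$ times a fixed polynomial in the size of the input. With probability at least $1-2^{-n}$:*

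*(i) $|\hat R-R^*|\le\varepsilon S$;*

*(ii) $R(\Phi)\ge R^*-\varepsilon S$;*

*(iii) $R_T(\Phi,\mathbf x^0)\ge R^*-\varepsilon S$ for every $\mathbf x^0$ and every $T\ge T(\varepsilon)$.*

*For markets with $S\le\bar c\,\sigma n$, the error $\varepsilon S$ can be replaced by $\varepsilon R^*$, with $f$ and $T$ then depending also on $\bar c$.*

The proof rests on four observations:

1. The manager loses little if she reviews her recruitment rates at a frequency independent of $n$. Order $n$ decisions occur between reviews, but by Proposition 1(iii) they barely move any one agent's optimal rate.
2. If reviews arrive at exponentially distributed intervals, the value of her restricted problem satisfies a Bellman inequality for $B$ at every profile.
3. This value can be approximated on a sampled scenario tree of bounded depth. Only the first level needs more than a bounded number of branches.
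4. In a balanced market, optimizing over the whole tree is one minimum-cut problem.

The resulting potential is the maximum of a quadratic function over layers of auxiliary binary variables. It is thus a zero-temperature Boltzmann machine with hidden layers. Hoshino and Pancs need no hidden layer to estimate the market, but our method uses several to price it.

### 5.2 The Price of Imbalance

**Proposition 4 (Hardness).** *There are constants $\varepsilon_0>0$ and $c_0$ such that approximating $R^*$ to within $\varepsilon_0S$, or to within $\varepsilon_0R^*$, is NP-hard. This holds for two-sided markets with symmetric network effects of mixed signs, $\sigma=1$, all stakes at most $c_0$, and at most six partners per agent. It also holds for the optimal revenue from pairwise prices.*

## 6 Pairwise Prices

### 6.1 Weak Links

An **insulating tariff** charges away every network effect and then adjusts the access fee. It sets $\mathbf P=\mathbf W$ and $p_i=b_i-\sigma\log\frac{m_i}{1-m_i}$ for some $\mathbf m\in(0,1)^n$. Agents then participate independently, with probabilities $m_i$. The best such tariffs earn

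$$R^0\equiv\sup_{\mathbf m\in(0,1)^n}\Bigl\{\sum_ib_im_i+\sum_{i<j}A_{ij}m_im_j-\sigma\sum_im_i\log\frac{m_i}{1-m_i}\Bigr\}.$$

**Proposition 5 (Insulating Tariffs).** *In every market,*

$$0\le R^*-R^0\le\sum_i\|\mathbf A_i\|_2\sqrt{\frac{\|\mathbf A_i\|_1}{8\sigma}}\le S\sqrt{\frac{\max_{i,j}|A_{ij}|}{8\sigma}} .$$

*If the market is balanced, one minimum cut finds an insulating tariff that earns at least $R^0-\varepsilon S$, in time polynomial in $1/\varepsilon$ and the size of the input.*

In the markets of Hoshino and Pancs, insulating tariffs are pairwise. Proposition 5 therefore approximately solves their problem (9), within their own price class, when each link is weak relative to the noise. Aggregate effects can still be strong. If $|W_{ij}|\le\bar W/n$ for any fixed $\bar W$, the loss from insulation is $O(n^{-1/2})$ per agent.

### 6.2 Strong Links

**Remark 1.** There are arbitrarily large two-sided markets, with symmetric nonnegative network effects and bounded stakes, in which all pairwise prices lose a fixed positive fraction of $R^*$.

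In the example, two agents share a partner. The optimal schedule makes the terms offered to each depend on the other's participation, although the two never interact.

## 7 Extensions

### 7.1 Pricing for Revenue and Welfare

A platform may maximize revenue plus $\alpha\ge0$ times welfare. As a function of $\Phi$, this objective equals revenue in the market with $(\mathbf W,\mathbf b)$ multiplied by $1+\alpha$. The multiplication preserves balance. Propositions 1–3 and 5 therefore apply to this objective, with the parameters rescaled.

### 7.2 Pricing with Estimated Parameters

Near a tipping point, a small error in the parameters can change equilibrium participation drastically. It cannot do the same to adjusted revenue.

Let $(\hat{\mathbf W},\hat{\mathbf b})$ be estimates such that $\mathbf W-\hat{\mathbf W}$ is symmetric and

$$|b_i-\hat b_i|+\sum_j|W_{ij}-\hat W_{ij}|\le\eta\le1\qquad\text{for all }i.$$

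Suppose that $\operatorname{Lip}\Phi\le M$ and that, in the estimated market, the adjusted revenue of $\Phi$ is everywhere at least optimal revenue minus $\varepsilon n$. If that market is balanced and its stakes are bounded, Appendix A.3 constructs such a $\Phi$, with $M$ independent of $n$.

The platform charges $t_i=\hat v_i-\Delta_i\Phi$. In the true market, these prices induce a potential $\Psi$ with $\operatorname{Lip}(\Psi-\Phi)\le\eta$. Welfare differs between the two markets by at most $\eta n$ at every profile, and hence so does optimal revenue. Therefore,

$$B\Psi\ge R^*-\bigl(\varepsilon+(2+e^{M+1})\eta\bigr)n .$$

Lemma 1 and Proposition 2 turn this inequality into revenue guarantees. Estimation and pricing can thus be carried out at the same noise level.

## A Appendix: Omitted Proofs

Throughout, $\sigma=1$.

### A.1 Proof of Proposition 1

**Part (i).** For a distribution $\pi$ on $\{0,1\}^n$, define

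$$\mathcal R(\pi)\equiv\sum_{\mathbf x}\pi(\mathbf x)F(\mathbf x)-\sum_i\sum_{\mathbf x:\,x_i=1}\pi(\mathbf x)\log\frac{\pi(\mathbf x)}{\pi(\mathbf x-\mathbf e_i)} .$$

Here $\mathbf e_i$ is the $i$th unit vector, and $a\log(a/a')$ is $0$ if $a=0$ and $+\infty$ if $a>0=a'$. Then $\mathcal R(\pi_\Phi)=R(\Phi)$.

The function $\mathcal R$ is upper semicontinuous on the simplex, so it has a maximizer $\pi^*$. Because $\mathcal R(\pi^*)$ is finite, the support of $\pi^*$ is closed under removing participants. In particular, it contains $\mathbf 0$.

Suppose that the support is not full, and let $\mathbf x$ be a minimal profile outside it. Replace $\pi^*$ by its mixture with a point mass at $\mathbf x$ of weight $\eta$. Terms of $\mathcal R$ that do not involve $\mathbf x$ are multiplied by $1-\eta$. Terms with $\pi(\mathbf x)$ in the denominator remain zero. The other terms sum to $(\sum_ix_i)\,\eta\log(1/\eta)+O(\eta)$. For small $\eta$, the value of $\mathcal R$ rises, a contradiction.

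Every maximizer therefore has full support, and $\Phi^*\equiv\log\pi^*$ is optimal. At $\pi^*$, the derivative of $\mathcal R$ with respect to $\pi(\mathbf x)$ is $B\Phi^*(\mathbf x)$. The first-order condition makes $B\Phi^*$ constant.

By Lemma 1, every schedule with constant adjusted revenue is optimal, and the constant is $R^*$. By (3) with $\Phi=\Phi^*$, every optimal $\Psi$ has $\Delta_i\Psi=\Delta_i\Phi^*$ for all $i$.

**Part (ii).** Write $D_i\equiv\Delta_i\Phi^*$. Applying $\Delta_i$ to $B\Phi^*\equiv R^*$ gives

$$g(D_i)-\Delta_iF=\sum_{j\ne i}\Bigl[(1-x_j)\,e^{D_j|_{x_i=0}}\bigl(e^{K_{ij}}-1\bigr)-x_jK_{ij}\Bigr].\tag{A.1}$$

At a profile that maximizes $D_i$, we have $K_{ij}\le0$ if $x_j=0$ and $K_{ij}\ge0$ if $x_j=1$. Every summand is then nonpositive, so $g(\max D_i)\le\max\Delta_iF$. At a profile that minimizes $D_i$, the signs are reversed. The claim follows because $g$ is increasing.

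**Part (iii).** Multiply (A.1) by $1-x_i$ and take expectations. Because $K_{ij}$ does not depend on $x_j$, identity (2) for agent $j$ turns the $j$th summand into $\mathbb E_{\Phi^*}[(1-x_i)x_j\varphi(K_{ij})]$. By part (ii), the left-hand side is at most $\max\Delta_iF-\min\Delta_iF=\|\mathbf A_i\|_1$. ∎

### A.2 Proof of Proposition 2

Let $\mu_t$ be the distribution of play at time $t$. It has full support for $t>0$. Let $a_i\equiv\mu_t(x_i=1\mid\mathbf x_{-i})$. By the definitions,

$$\rho_\Phi-B\Phi=\sum_i\bigl(1+e^{\Delta_i\Phi}\bigr)(x_i-q_i).$$

Hence

$$\mathbb E_{\mu_t}[\rho_\Phi]\ge\min B\Phi-(1+e^M)\sum_i\mathbb E_{\mu_t}|a_i-q_i|.\tag{A.2}$$

By the forward equation, the Kullback–Leibler divergence from equilibrium satisfies

$$\frac{d}{dt}\mathrm{KL}(\mu_t\|\pi_\Phi)=-\sum_i\mathbb E_{\mu_t}\Bigl[(a_i-q_i)\Bigl(\log\frac{a_i}{1-a_i}-\log\frac{q_i}{1-q_i}\Bigr)\Bigr]\le-4\sum_i\mathbb E_{\mu_t}\bigl[(a_i-q_i)^2\bigr],$$

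because the log-odds function has slope at least $4$. The divergence is nonnegative and continuous in $t$. Initially it equals $-\log\pi_\Phi(\mathbf x^0)\le n(M+\log2)$. Thus,

$$\int_0^T\sum_i\mathbb E_{\mu_t}\bigl[(a_i-q_i)^2\bigr]dt\le\frac{n(M+1)}4 .$$

Average (A.2) over $[0,T]$ and apply the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Proposition 3

Steps 1–4 treat a balanced market with at most $n$ agents, all of whose stakes are at most an integer $\Lambda\ge2$. Step 5 removes the bound on stakes. The letter $C$ denotes constants that depend only on $\Lambda$.

Fix $\delta\le1/2$ with $1/\delta$ a positive integer, and set

$$\tau\equiv\delta^2,\qquad\beta\equiv1-\delta^3,\qquad\Gamma\equiv\{0,\delta,2\delta,\dots,\Lambda\}\cup\{\infty\}.$$

Extend $u$ by $u(\infty)\equiv-1$. Let $\ell\equiv\Lambda+\max u-\min u$, where the extrema are over $[0,\Lambda]\cup\{\infty\}$.

#### Step 1: Occasional reviews yield a Bellman inequality

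A *state* is a vector $\mathbf s\in\Gamma^n$. The value $s_i=\infty$ means that agent $i$ participates, and a finite $s_i$ is his recruitment rate. Let $\mathbf x(\mathbf s)$ be the associated profile. The flow payoff is

$$r(\mathbf s)\equiv F(\mathbf x(\mathbf s))+\sum_iu(s_i).$$

Changing one coordinate changes $r$ by at most $\ell$, and $|r|\le\ell n$.

Between reviews, the coordinates evolve independently. A finite value $a$ jumps to $\infty$ at rate $a$. Every value, finite or not, is *reset* to $0$ at rate one. Let $\mathcal L$ be the generator of this process, and let $\xi$ be an independent exponential time with mean $\tau$. For a function $V$ of profiles, define

$$Q_V(\mathbf s)\equiv\mathbb E\bigl[\tau r(\mathbf s(\xi))+\beta V(\mathbf x(\mathbf s(\xi)))\,\big|\,\mathbf s(0)=\mathbf s\bigr],\qquad\mathcal TV(\mathbf x)\equiv\max_{\mathbf s:\,\mathbf x(\mathbf s)=\mathbf x}Q_V(\mathbf s).$$

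Because $\xi$ is exponential, $\mathbb E[\tau r(\mathbf s(\xi))]=\mathbb E\int_0^\xi r(\mathbf s(t))\,dt$, and

$$Q_V-\tau\mathcal LQ_V=\tau r+\beta V(\mathbf x(\cdot)).$$

Fix $\mathbf x$ and a maximizing state $\mathbf s$. We have $Q_V(\mathbf s')\le\mathcal TV(\mathbf x(\mathbf s'))$ for every $\mathbf s'$, with equality at $\mathbf s$. Therefore,

$$\mathcal LQ_V(\mathbf s)\le\sum_{i:\,x_i=0}s_i\,\Delta_i\mathcal TV(\mathbf x)-\sum_{i:\,x_i=1}\Delta_i\mathcal TV(\mathbf x).$$

Combining the last two displays with (5) gives, for every $V$,

$$B(\mathcal TV)\ge\frac{\mathcal TV-\beta V}{\tau}.\tag{A.3}$$

Next, couple two processes whose initial states differ only in coordinate $i$. They coincide after that coordinate's first reset. This reset comes after $\xi$ with probability $1/(1+\tau)$. Hence

$$\operatorname{Lip}\mathcal TV\le\frac{\tau\ell+\operatorname{Lip}V}{1+\tau}.\tag{A.4}$$

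The operator $\mathcal T$ is a contraction with modulus $\beta$. Its fixed point $V^\circ$ satisfies $\|V^\circ\|\le\ell n/\delta$ and, by (A.4), $\operatorname{Lip}V^\circ\le\ell$.

#### Step 2: Occasional reviews lose little

We show that

$$\|\delta V^\circ-R^*\|\le C\delta n.\tag{A.5}$$

By (A.3), $BV^\circ\ge\delta V^\circ$, so Lemma 1 gives $\min\delta V^\circ\le R^*$. Because $V^\circ$ varies by at most $\ell n$, it remains to show that $\mathbb E_{\Phi^*}[V^\circ]\ge R^*/\delta-Cn$.

*The unrestricted manager.* Let $D_i\equiv\Delta_i\Phi^*$ and $\lambda_i\equiv e^{D_i}$. By (4), $\lambda_i\in[e^{-\Lambda-1},\Lambda]$. Let $X$ be the chain in which agent $i$ enters at rate $\lambda_i(X)$ and exits at rate one, and let $\mathcal G$ be its generator. The chain is reversible with respect to $\pi_{\Phi^*}$, and we start it from that distribution. Its flow payoff is

$$r^*(\mathbf x)\equiv F(\mathbf x)+\sum_i\bigl[(1-x_i)u(\lambda_i(\mathbf x))-x_i\bigr].$$

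Since $r^*+\mathcal G\Phi^*=B\Phi^*=R^*$, we have $\mathbb E[r^*(X_t)]=R^*$ for all $t$.

*Her rates move slowly.* By (4), $|K_{ij}|\le2\Lambda+2$, so $K_{ij}^2\le C\varphi(K_{ij})$. Reversibility, identity (2) and Proposition 1(iii) give

$$-\mathbb E_{\Phi^*}[D_i\,\mathcal GD_i]=\sum_{j\ne i}\mathbb E_{\Phi^*}\bigl[x_jK_{ij}^2\bigr]=\sum_{j\ne i}\mathbb E_{\Phi^*}\bigl[(1-x_i)(1+\lambda_i)x_jK_{ij}^2\bigr]\le C .$$

For a stationary reversible chain, $\mathbb E[(f(X_t)-f(X_0))^2]\le-2t\,\mathbb E[f\,\mathcal Gf]$. This follows by diagonalizing $\mathcal G$ and using $1-e^{-a}\le a$. Consequently,

$$\mathbb E|\lambda_i(X_t)-\lambda_i(X_0)|\le C\sqrt t.\tag{A.6}$$

*A restricted manager who imitates her.* Give each agent a rate-one Poisson process of resets and a unit-intensity Poisson process of points $(t,\omega)$ in $\mathbb R_+\times[0,\Lambda]$. Let the review times $0=\Theta_0<\Theta_1<\cdots$ have exponential gaps with mean $\tau$. All these objects are independent of one another and of $X_0$.

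Realize $X$ by setting $X_i$ to $0$ at agent $i$'s resets, and to $1$ at his points with $\omega\le\lambda_i(X_{t-})$.

For $t\in[\Theta_k,\Theta_{k+1})$, let $z_i(t)=0$ if agent $i$ has had a reset since $\Theta_k$. Otherwise, let $z_i(t)$ be $\lambda_i(X_{\Theta_k})$ rounded up to $\Gamma$. Define a process $Y$ with $Y_0=X_0$ from the same resets and points as $X$, with $z_i$ in place of $\lambda_i$. Set $s_i(t)=\infty$ if $Y_i(t)=1$ and $s_i(t)=z_i(t)$ otherwise.

Between reviews, $\mathbf s(t)$ evolves according to $\mathcal L$. At reviews, $V^\circ(Y_{\Theta_k})\ge Q_{V^\circ}(\mathbf s(\Theta_k))$. Iterating this inequality yields

$$\mathbb E_{\Phi^*}[V^\circ]\ge\mathbb E\int_0^\infty w(t)\,r(\mathbf s(t))\,dt,\qquad\text{where }w\equiv\beta^k\text{ on }[\Theta_k,\Theta_{k+1}).\tag{A.7}$$

*The cost of imitation.* Condition on the review times, and let $t\in[\Theta_k,\Theta_{k+1})$. A given agent has had a reset since $\Theta_k$ with probability at most $\sqrt{t-\Theta_k}$. The function $u$ is bounded on $[0,\Lambda]$ and Lipschitz on $[e^{-\Lambda-1},\Lambda]$. By (A.6),

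$$\mathbb E|z_i(t)-\lambda_i(X_t)|+\mathbb E|u(z_i(t))-u(\lambda_i(X_t))|\le\psi(t)\equiv C\bigl(\delta+\sqrt{t-\Theta_k}\bigr).$$

A disagreement between $X_i$ and $Y_i$ arises at rate at most $|z_i-\lambda_i|$, and it ends no later than agent $i$'s next reset. Its probability $d_i(t)$ therefore satisfies

$$d_i(t)\le\int_0^te^{-(t-t')}\psi(t')\,dt'.$$

Because $w$ is nonincreasing, $\int wd_i\le\int w\psi$. Moreover,

$$|r(\mathbf s(t))-r^*(X_t)|\le\sum_i\Bigl[\ell\,\mathbf 1\{X_i(t)\ne Y_i(t)\}+|u(z_i(t))-u(\lambda_i(X_t))|\Bigr].$$

Now average over the review times, which are independent of $X$. We have

$$\mathbb E\int w=\frac{\tau}{1-\beta}=\frac1\delta\qquad\text{and}\qquad\mathbb E\int w\psi\le\frac{C(\delta\tau+\tau^{3/2})}{1-\beta}\le C .$$

The right-hand side of (A.7) is thus at least $R^*/\delta-Cn$. This proves (A.5).

#### Step 3: Sampling

A coordinate that starts at $a\in\Gamma$ equals $\infty$ at time $t$ with probability

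$$p(a,t)\equiv e^{-t}-e^{-(1+a)t}\quad(a<\infty),\qquad p(\infty,t)\equiv e^{-t}.$$

This probability is nondecreasing in $a$, and its total variation in $t$ is at most $2$. Let $\kappa(a)\equiv\mathbb E[u(s_i(\xi))\mid s_i(0)=a]$.

A *batch of size* $N\ge2$ consists of times $\xi_1,\dots,\xi_N$ and independent uniform variables $U_{im}$ on $[0,1]$. The times are deterministic, one from each of $N$ consecutive intervals that are equally likely under the law of $\xi$. Define the profiles $Z^m(\mathbf s)$ by

$$Z_i^m(\mathbf s)\equiv\mathbf 1\{U_{im}<p(s_i,\xi_m)\},$$

and define the sampled operator

$$\hat{\mathcal T}V(\mathbf x)\equiv\max_{\mathbf s:\,\mathbf x(\mathbf s)=\mathbf x}\Bigl\{\tau\sum_i\kappa(s_i)+\frac1N\sum_{m=1}^N(\tau F+\beta V)\bigl(Z^m(\mathbf s)\bigr)\Bigr\}.$$

In these two displays, round $p$ and $\kappa$ down to multiples of $2^{-\lceil\log_2N\rceil}$. The algorithm then needs only rational arithmetic and finitely many random bits.

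Let $M\equiv\ell/\delta$, and suppose that $\operatorname{Lip}V\le M$. Changing one coordinate of $\mathbf s$ changes the maximand by at most $\tau\ell+\beta M=M$. Hence $\operatorname{Lip}\hat{\mathcal T}V\le M$. Likewise, $h\equiv\tau F+\beta V$ has $\operatorname{Lip}h\le M$.

Fix such a $V$, a state $\mathbf s$, and a number $J\ge1$. The maximand differs from $Q_V(\mathbf s)$ for three reasons:

- *Discrete times.* The function $t\mapsto\mathbb E[h(\mathbf x(\mathbf s(t)))]$ is multilinear in the numbers $p(s_i,t)$, with partial derivatives bounded by $M$. Its total variation is at most $2Mn$. Replacing $\xi$ by the $N$ times therefore costs at most $2Mn/N$.
- *Rounding.* This costs at most $2Mn/N$.
- *Randomness.* Each of the at most $nN$ variables $U_{im}$ moves the maximand by at most $M/N$. By the bounded-differences inequality (McDiarmid, 1989), a deviation from the mean larger than $a$ has probability at most $2\exp(-2a^2N/(nM^2))$. Take $a=Mn\sqrt{J/N}$.

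A union bound over states shows that, except with probability $2|\Gamma|^ne^{-2Jn}$,

$$\|\hat{\mathcal T}V-\mathcal TV\|\le5Mn\sqrt{J/N}.\tag{A.8}$$

Choose an integer $\bar k\ge1$ with $\beta^{\bar k}M\le\delta^3/2$, and set $J\equiv\log(8(\bar k+1)|\Gamma|)$. Choose the smallest integers $N,N'\ge2$ such that

$$5M\sqrt{J/N}\le\delta^6/2\qquad\text{and}\qquad5Mn\sqrt{J/N'}\le\delta e^{-M}.$$

The numbers $\bar k$ and $N$ depend only on $\Lambda$ and $\delta$, and $N'$ is at most such a constant times $n^2$.

Draw $\bar k$ batches of size $N$ and one of size $N'$, all independent. Call their operators $\hat{\mathcal T}_1,\dots,\hat{\mathcal T}_{\bar k}$ and $\hat{\mathcal T}'$. Define

$$V_0\equiv0,\qquad V_k\equiv\hat{\mathcal T}_kV_{k-1},\qquad\Phi\equiv\hat{\mathcal T}'V_{\bar k}.$$

Each operator is independent of the function to which it is applied. By the choice of $J$, all $\bar k+1$ instances of (A.8) hold with probability at least $1-4^{-n}$. On that event, the contraction property gives

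$$\|V_{\bar k}-V^\circ\|\le\beta^{\bar k}Mn+\frac{\delta^6n/2}{1-\beta}\le\delta^3n .$$

By (A.3), it follows that $B(\mathcal TV_{\bar k})\ge\delta V^\circ-2\delta n$.

The functions $\Phi$ and $\mathcal TV_{\bar k}$ differ by at most $\delta e^{-M}$. Both have Lipschitz constant at most $M$, the latter by (A.4). Their adjusted revenues thus differ by at most $2\delta n$. Together with (A.5), this gives

$$B\Phi\ge R^*-C\delta n,\qquad\operatorname{Lip}\Phi\le M,\qquad|\delta V_{\bar k}(\mathbf 0)-R^*|\le C\delta n.\tag{A.9}$$

#### Step 4: Minimum cuts

Unroll the definition of $\Phi(\mathbf x)$ into a tree with $\bar k+1$ levels. The root has $N'$ children, and every other nonterminal node has $N$. Each node uses the batch of its level.

Then $\Phi(\mathbf x)$ is a maximum over assignments of a state $\mathbf s^\nu$ to each node $\nu$. The constraints are $\mathbf x(\mathbf s^{\mathrm{root}})=\mathbf x$ and $\mathbf x(\mathbf s^{\nu'})=Z^m(\mathbf s^\nu)$ whenever $\nu'$ is the $m$th child of $\nu$. The objective is a positive linear combination of the terms $\kappa(s_i^\nu)$ and $F(Z^m(\mathbf s^\nu))$.

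Encode $s_i^\nu$ by the binary variables $\mathbf 1\{s_i^\nu\ge a\}$ for $a\in\Gamma\setminus\{0\}$. The term $\kappa(s_i^\nu)$ is affine in these variables. Because $p$ is nondecreasing in $a$ and $p(0,\cdot)=0$, each $Z_i^m(\mathbf s^\nu)$ is either one of these variables or the constant $0$.

Every constraint, including those that make the encoding valid, now either fixes a variable or consists of inequalities $y\le y'$ between variables of the same agent. The objective is quadratic. Each quadratic term multiplies a variable of some agent $i$ by a variable of another agent $j$, and its coefficient is a positive multiple of $A_{ij}$.

Complement all variables of the agents with $\chi_i=-1$. The constraints keep their form, and balance makes all quadratic coefficients nonnegative. Since $yy'=y-y(1-y')$, the problem is to minimize an affine function plus a nonnegative combination of terms $y(1-y')$. This is a directed minimum-cut problem, in which each constraint is an arc of infinite capacity.

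For fixed $\Lambda$ and $\delta$, the graph has $O(n^3)$ vertices. The same construction computes $V_{\bar k}(\mathbf 0)$.

#### Step 5: Arbitrary stakes

Now take any balanced market with $n$ agents. Let $H\equiv\{i:c_i>\Lambda\}$, and let $L$ be its complement. Then $|H|\le S/\Lambda$ and $n\le S$.

For $\mathbf y\in\{0,1\}^H$, define

$$F_{\mathbf y}(\mathbf x_L)\equiv F(\mathbf y,\mathbf x_L)-F(\mathbf y,\mathbf 0).$$

This is the welfare of a balanced market on $L$ whose stakes are at most $\Lambda$. Let $R^*_{\mathbf y}$ be its optimal revenue, and let $G(\mathbf y)\equiv F(\mathbf y,\mathbf 0)+R^*_{\mathbf y}$.

Under any admissible $\Psi$, identity (2) gives $-\mathbb E_\Psi[x_i\Delta_i\Psi]\le\sup_d\{-de^d/(1+e^d)\}\le1$. Conditional on $\mathbf x_H=\mathbf y$, the profile $\mathbf x_L$ has distribution $\pi_{\Psi(\mathbf y,\cdot)}$. Applying the first fact to the agents in $H$ and the second to the rest gives

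$$R^*\le\max G+|H|.\tag{A.10}$$

Use the same batches for every $\mathbf y$. With probability at least $1-2^{-n}$, (A.9) holds for all the resulting functions $\Phi^{\mathbf y}$ and $V^{\mathbf y}_{\bar k}$. The algorithm computes

$$\hat R\equiv\max_{\mathbf y}\bigl\{F(\mathbf y,\mathbf 0)+\delta V^{\mathbf y}_{\bar k}(\mathbf 0)\bigr\}$$

and a maximizer $\hat{\mathbf y}$. This takes one minimum cut, because the coordinates of $\mathbf y$ are additional binary variables whose quadratic terms have the form described in Step 4. By (A.9), both $G(\hat{\mathbf y})$ and $\max G$ are within $C\delta n$ of $\hat R$.

For a positive integer $\gamma$, the algorithm outputs

$$\Phi(\mathbf x)\equiv\Phi^{\hat{\mathbf y}}(\mathbf x_L)+\gamma\sum_{i\in H}(2\hat y_i-1)x_i .$$

Under this schedule, $\mathbf x_L$ follows the dynamics of $\Phi^{\hat{\mathbf y}}$. Each $i\in H$ has $x_i\ne\hat y_i$ at time $t$ with probability at most $e^{-\gamma}+e^{-t}$. At every profile,

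$$\rho_\Phi(\mathbf x)\ge F(\hat{\mathbf y},\mathbf 0)+\Bigl[F_{\hat{\mathbf y}}(\mathbf x_L)-\sum_{i\in L}x_i\Delta_i\Phi^{\hat{\mathbf y}}(\mathbf x_L)\Bigr]-\sum_{i\in H}c_i\mathbf 1\{x_i\ne\hat y_i\}-\gamma|H| .$$

Apply Proposition 2 and (A.9) to the bracketed term:

$$R_T(\Phi,\mathbf x^0)\ge\hat R-S\Bigl[e^{-\gamma}+\frac\gamma\Lambda+C\delta+\frac1T+(1+e^M)\sqrt{\frac{M+1}{4T}}\Bigr].$$

By (A.10), $\hat R\ge R^*-S(1/\Lambda+C\delta)$.

Choose $\gamma$, $\Lambda$, $\delta$ and $T(\varepsilon)$, in that order, so that the errors in these two inequalities sum to at most $\varepsilon S$ for all $T\ge T(\varepsilon)$. The choices depend only on $\varepsilon$. This proves (iii) and the lower bound on $\hat R$ in (i). Letting $T\to\infty$ proves (ii). It also gives $R^*\ge R(\Phi)\ge\hat R-\varepsilon S$, which completes (i). Each price $t_i=v_i-\Delta_i\Phi$ requires two evaluations of $\Phi$.

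Finally, suppose that $S\le\bar cn$. Under the schedule $-(\bar c+1)\sum_ix_i$, agents participate independently with probability $m=1/(1+e^{\bar c+1})$. Revenue is at least

$$-mS+(\bar c+1)mn\ge mn\ge mS/\bar c .$$

Running the algorithm with accuracy $\varepsilon m/\bar c$ therefore makes the error at most $\varepsilon R^*$. ∎

### A.4 Proof of Proposition 4

There is an $\alpha>0$ such that it is NP-hard to approximate the maximum cut of a 3-regular graph on $N$ vertices to within $\alpha N$ (Berman and Karpinski, 1999). Take such a graph and an integer $w\ge2$.

Put the vertices on side 1. Put the $3N$ ordered pairs $(i,j)$ of adjacent vertices on side 2. Agent $(i,j)$ has the symmetric network effect $w/2$ with $i$ and $-w/2$ with $j$. All other parameters are zero. Then $n=4N$, $S=(4+12w)N$, all stakes are at most $1+6w$, and

$$F(\mathbf x)=w\sum_{(i,j)}x_{(i,j)}(x_i-x_j).$$

Maximizing over side 2 first shows that $\max F$ is $w$ times the maximum cut.

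The bound $-\mathbb E_\Psi[x_i\Delta_i\Psi]\le1$ from Step 5 gives $R^*\le\max F+n\le S$.

For a lower bound, let $\mathbf x^*$ maximize $F$. Consider the insulating tariff $\Phi=\log w\cdot\sum_k(2x_k^*-1)x_k$, where $k$ ranges over all agents. Each agent departs from $\mathbf x^*$ with probability at most $1/w$, so expected welfare is at least $\max F-12N$. The surplus left to the agents is at most $4N\log w$.

Both $R^*$ and the optimal pairwise revenue are therefore within $(12+4\log w)N$ of $\max F$. Fix $w$ with $(12+4\log w)/w\le\alpha/2$, and set $\varepsilon_0\equiv\alpha/32$. An estimate of either revenue to within $\varepsilon_0S$, divided by $w$, approximates the maximum cut to within $\alpha N$. Because both revenues lie in $[0,S]$, a relative error of $\varepsilon_0$ also suffices. ∎

### A.5 Proof of Proposition 5

Insulating tariffs are admissible, so $R^0\le R^*$. In what follows, $q_i$ and all expectations refer to $\Phi^*$.

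Draw $\mathbf x$ from $\pi_{\Phi^*}$, and use the insulating tariff with $m_i=q_i(\mathbf x)$. By (2), $\mathbb E[q_i]=\mathbb E[x_i]$ and $\mathbb E[q_i\Delta_i\Phi^*]=\mathbb E[x_i\Delta_i\Phi^*]$. On average, this tariff thus generates the same standalone benefits and leaves the same surplus as $\Phi^*$. Hence

$$R^*-R^0\le\sum_{i<j}A_{ij}\zeta_{ij},\qquad\text{where }\zeta_{ij}\equiv\mathbb E[x_ix_j-q_iq_j].$$

Fix $i\ne j$, and condition on all the other coordinates. Let $\pi_{ab}$ be the conditional probability that $(x_i,x_j)=(a,b)$, and write $K=K_{ij}$. Under this conditioning,

$$\mathbb E[x_ix_j-q_iq_j]=\mathbb E[q_i(x_j-q_j)]=\Delta_jq_i\cdot\mathbb E[q_j(1-q_j)].$$

The law of total variance gives $\mathbb E[q_j(1-q_j)]\le\operatorname{Var}(x_j)$. Also,

$$\Delta_jq_i\cdot\operatorname{Var}(x_j)=\operatorname{Cov}(x_i,x_j)=\pi_{10}\pi_{01}(e^K-1).$$

The inequality $e^{K/2}\ge1+K/2$ implies $(e^{K/2}-1)^2\le\varphi(K)$, and therefore $(e^K-1)^2\le2(1+e^K)\varphi(K)$. In addition,

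$$\pi_{10}\pi_{01}(1+e^K)=\pi_{10}\pi_{01}+\pi_{00}\pi_{11}\le\tfrac14 .$$

The squared conditional expectation of $x_ix_j-q_iq_j$ is thus at most $\frac12\pi_{01}\varphi(K)$. Jensen's inequality and Proposition 1(iii) yield

$$\sum_{j\ne i}\zeta_{ij}^2\le\frac12\sum_{j\ne i}\mathbb E\bigl[(1-x_i)x_j\varphi(K_{ij})\bigr]\le\frac12\|\mathbf A_i\|_1 .$$

By the Cauchy–Schwarz inequality,

$$R^*-R^0\le\frac12\sum_i\|\mathbf A_i\|_2\sqrt{\|\mathbf A_i\|_1/2},$$

which is the first bound. The second follows from $\|\mathbf A_i\|_2^2\le\|\mathbf A_i\|_1\max_j|A_{ij}|$.

For the computational claim, take an integer $k\ge3$ and restrict each $m_i$ to $\{1/k,\dots,(k-1)/k\}$. Round $m_i$ down to this grid, or up if $m_i<1/k$. The welfare terms change by at most $S/k$ in total. The function $m\log\frac m{1-m}$ has slope at least $-\log k$ on $[1/k,1)$, and its values on $(0,1/k]$ lie in $[-(\log k)/k,0]$. Rounding thus raises it by at most $(\log k)/k$.

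The total loss from the grid is at most $(1+\log k)S/k$. In the variables $\mathbf 1\{m_i\ge a/k\}$, the restricted problem is a minimum cut as in Step 4, with logarithms evaluated to sufficient precision. ∎

### A.6 Proof of Remark 1

Put agent 0 on one side and agents 1 and 2 on the other. Let $\mathbf b=\mathbf 0$, and give agent 0 a symmetric network effect of $1$ with each of the others. Pairwise prices induce exactly the potentials

$$\Phi=\mathbf h^\top\mathbf x+J_1x_0x_1+J_2x_0x_2 .$$

Suppose that such a $\Phi$ has constant adjusted revenue. At $x_0=0$,

$$0=\Delta_1\Delta_2B\Phi=e^{h_0}(e^{J_1}-1)(e^{J_2}-1).$$

By symmetry, we may take $J_1=0$. But then $\Delta_0\Delta_1B\Phi=A_{01}=2$, a contradiction. By Proposition 1, $\Phi^*$ is not pairwise.

Suppose next that a sequence of pairwise schedules had revenue converging to $R^*$. Every limit point of their equilibria would maximize the function $\mathcal R$ of Appendix A.1 and so would equal $\pi_{\Phi^*}$. Their potentials would then converge to $\Phi^*$ up to constants, which is impossible because pairwise potentials form a closed set. The supremum of pairwise revenue is therefore strictly below $R^*$, and $R^*>0$ by the last paragraph of Appendix A.3.

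Now take $k$ disjoint copies of this market. Optimal revenue is at least $k$ times that of one copy. Under any pairwise prices, conditional on everyone outside a given copy, that copy's distribution and payments are those of a three-agent pairwise schedule. Pairwise revenue is thus at most $k$ times its one-copy supremum, and the proportional loss persists for every $k$. ∎

## References

Berman, Piotr and Marek Karpinski, "On Some Tighter Inapproximability Results," *Proceedings of ICALP*, 1999, 200–209.

Blume, Lawrence E., "The Statistical Mechanics of Strategic Interaction," *Games and Economic Behavior*, 1993, 5, 387–424.

Candogan, Ozan, Kostas Bimpikis, and Asuman Ozdaglar, "Optimal Pricing in Networks with Externalities," *Operations Research*, 2012, 60 (4), 883–905.

Chan, Lester T., "Divide and Conquer in Two-Sided Markets: A Potential-Game Approach," *RAND Journal of Economics*, 2021, 52 (4), 839–858.

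Goldberg, Leslie Ann and Mark Jerrum, "The Complexity of Ferromagnetic Ising with Local Fields," *Combinatorics, Probability and Computing*, 2007, 16 (1), 43–61.

Hoshino, Tetsuya and Romans Pancs, "Estimating Pair-Specific Network Effects in Binary-Action Games: Two-Sided Markets via Restricted Boltzmann Machines," working paper, April 2026.

Ishikawa, Hiroshi, "Exact Optimization for Markov Random Fields with Convex Priors," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2003, 25 (10), 1333–1336.

Jackson, Joe and Daniel Lacker, "Approximately Optimal Distributed Stochastic Controls beyond the Mean Field Setting," arXiv:2301.02901, 2023.

Kearns, Michael, Yishay Mansour, and Andrew Y. Ng, "A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes," *Machine Learning*, 2002, 49, 193–208.

Kitagawa, Toru and Guanyi Wang, "Individualized Treatment Allocation in Sequential Network Games," arXiv:2302.05747, version of May 2026.

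Krylov, Nicolai V., "Approximating Value Functions for Controlled Degenerate Diffusion Processes by Using Piece-Wise Constant Policies," *Electronic Journal of Probability*, 1999, 4, 1–19.

Liu, Jingcheng and Yitong Yin, "Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ Time," arXiv:2611.06657, 2026.

Liu, Kuikui, Sidhanth Mohanty, Prasad Raghavendra, Amit Rajaraman, and David X. Wu, "Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains," arXiv:2405.20849, 2024.

McDiarmid, Colin, "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.

Monderer, Dov and Lloyd Shapley, "Potential Games," *Games and Economic Behavior*, 1996, 14 (1), 124–143.

Odoni, Amedeo R., "On Finding the Maximal Gain for Markov Decision Processes," *Operations Research*, 1969, 17 (5), 857–860.

Picard, Jean-Claude and H. Donald Ratliff, "Minimum Cuts and Related Problems," *Networks*, 1975, 5 (4), 357–370.

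Sandholm, William H., "Pigouvian Pricing and Stochastic Evolutionary Implementation," *Journal of Economic Theory*, 2007, 132 (1), 367–382.

Segal, Ilya, "Coordination and Discrimination in Contracting with Externalities: Divide and Conquer?" *Journal of Economic Theory*, 2003, 113 (2), 147–181.

Swamy, Chaitanya and David B. Shmoys, "Sampling-Based Approximation Algorithms for Multistage Stochastic Optimization," *SIAM Journal on Computing*, 2012, 41 (4), 975–1004.

Weyl, E. Glen, "A Price Theory of Multi-Sided Platforms," *American Economic Review*, 2010, 100 (4), 1642–1672.
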